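# A Change-of-Variables Proof of Security for SecEA Embedding Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—SecEA, due to Li et al., lets $N$ clients average the embeddings of shared entities while hiding which client holds which entity. We give a short proof of its security theorem: computational privacy against a semi-honest server and, separately, statistical privacy against $T<N/2$ semi-honest clients. The client simulator runs the protocol on dummy data, and one change of random variables turns the real view into the simulated view. The only algebraic tool is polynomial interpolation. Like the original proof, ours assumes secure set union, key agreement and encryption, public message lengths, and homomorphic plaintext arithmetic in the sharing field. The same substitution covers Paillier's integer plaintexts if the server's masks are widened. With integer plaintexts and unwidened masks, we show that privacy fails.**

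***Index Terms*—Federated Representation Learning, Secure Embedding Aggregation, Simulation, Coupling.**

## I. Introduction

In federated representation learning, clients train vector embeddings of the entities in their private data. After each training round, the owners of an entity replace their embeddings of it by the average. Both the embeddings and the ownership pattern are sensitive, including the number of owners of an entity.

The SecEA protocol of Li, Tang, Zhu, Zhang, Sun and Dong [1] computes these averages using secret sharing, private information retrieval and homomorphic encryption. Its main theorem [1, Theorem 1] asserts correctness, privacy against the server, and privacy against any $T<N/2$ clients. The published proof simulates a coalition's view in five pieces and then joins them.

In this paper, we treat the whole view after the set union at once. Our simulator runs SecEA on dummy data in which every entity of the coalition has the right average and appears to have one owner. We then shift the honest sharing polynomials, absorb the number of owners into the server's multiplier, and absorb the remaining difference into the server's mask. This is a bijection of the random coins, and it changes nothing that the coalition sees. Table I compares the two proofs.

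TABLE I. Ingredients of the two proofs.

| | Proof in [1] | This proof |
|---|---|---|
| Client simulator after set union | Separate steps for keys, shares, queries and responses | The protocol itself |
| Facts about sharing | Threshold privacy and four rules of share arithmetic | Interpolation |
| Joint distribution | Appeal to independent noises | Entire views are equal |
| Correctness | Successive use of the four rules | One polynomial evaluation |

One modeling point needs care. The protocol in [1] names Paillier encryption, whose plaintexts are integers modulo a large composite. Its analysis treats a decrypted response as an element of the sharing field [1, (20) and Step 5]. These two readings differ, and we settle both:

- **Field plaintexts.** Theorem 1 is the theorem of [1], in the model in which it is proved there, for every $T<N/2$. Apart from the set union, the simulation for clients is perfect.
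- **Integer plaintexts, wide masks.** Theorem 2 extends the proof to Paillier encryption when the server adds a random multiple of the field size to each mask entry.
- **Integer plaintexts, narrow masks.** Without this addition the statement is false: a single client can distinguish two owners from three (Proposition 1).

### Related works

**Proofs for SecEA.** The only earlier proofs we know are in [1] and its conference version [2]. The latter uses a less formal privacy definition and defers client privacy to an information-theoretic lemma. The observation that a random multiplier absorbs the number of owners is in Step 5 of the proof in [1], and we reuse it. Our argument for the server spells out the standard one indicated there.

**Simulation by dummy inputs.** Running a protocol on substitute inputs is a standard method. Haagh et al. [3] show that, for efficiently invertible functions, perfect passive security is equivalent to non-interference. We need neither that theorem nor an inversion algorithm, since our dummy data need not form a legal input.

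**Secret sharing.** SecEA uses the packed form [4], [5] of Shamir's scheme [6]. Changing a secret by adding a polynomial that vanishes at the corrupted points is the classical privacy argument for such schemes; see [7]. Our contribution is to combine this shift with the multiplier and the encrypted mask in one substitution.

**Integer masks.** Hiding an integer quotient under Paillier encryption with a random multiple of the modulus is known, for example from Lindell's two-party signing protocol [8]. Leakage through short masks has also been observed in threshold signing [9].

## II. Problem Formulation

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_p$ for a prime $p$. A field element used as an integer means its representative in $[0,p)$. The security parameter is $\kappa$, and all dimensions and bit lengths are polynomial in $\kappa$.

### B. Problem setting

Client $n\in[N]$ holds an entity set $\mathcal E_n$ and an embedding $\mathbf h_{n,e}\in\mathbb F^d$ for each $e\in\mathcal E_n$. For $e$ in the union $\mathcal E=\bigcup_n\mathcal E_n$, put

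$$c_e=|\{n:e\in\mathcal E_n\}|,\qquad \mathbf h_e=c_e^{-1}\sum_{n:\,e\in\mathcal E_n}\mathbf h_{n,e}.$$

We take $p>N$, so $c_e\neq0$ in $\mathbb F$. Each owner of $e$ should obtain $\mathbf h_e$.

### C. Threat model

The adversary is static and semi-honest. It controls either the server or a set $\mathcal C$ of at most $T<N/2$ clients. Its *view* consists of the inputs, coins and incoming messages of the parties it controls.

The sizes $|\mathcal E_n|$ and a table length $M\ge|\mathcal E|$ are public. In [1], $M=|\mathcal E|$, which the server can read from message lengths. The choice $M=\sum_n|\mathcal E_n|$ hides this number too. Our proof covers both choices.

### D. Secure embedding aggregation

**Definition 1** (after [1]). A protocol is a *secure embedding aggregation protocol* if the following hold for all inputs. Simulators run in probabilistic polynomial time and know the public parameters.

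- **Privacy against clients.** The view of $\mathcal C$ can be simulated, within negligible statistical distance, from the inputs of $\mathcal C$, the union $\mathcal E$, and the averages $\mathbf h_e$ for $e\in\bigcup_{n\in\mathcal C}\mathcal E_n$.
- **Privacy against the server.** The server's view can be simulated, up to computational indistinguishability, with no further input.
- **Correctness.** For each $e\in\mathcal E_n$, client $n$ outputs $\mathbf h_e$ except with negligible probability.

## III. Cryptographic Primitives

### A. Authenticated encryption and key agreement

We assume that a Diffie–Hellman shared key is computationally indistinguishable from a uniform key, given the two public keys. We also assume that authenticated encryption (AE) is correct and indistinguishable under chosen-plaintext attack (IND-CPA).

### B. Private set union

SecEA calls the private set union (PSU) protocol of [10], which the clients run over private channels. We use the same guarantee as [1]. All clients obtain $\mathcal E$ except with negligible probability. The view of fewer than $N/2$ clients can be efficiently simulated, within negligible statistical distance, from their own sets, $\mathcal E$ and the set sizes.

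### C. Secret sharing

Set

$$K=\left\lfloor\frac{N+1}{2}\right\rfloor-T\ge1,\qquad D=K+T-1,$$

so that $2D<N$. Fix distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F$. For a polynomial $g$ with scalar or row-vector coefficients, let $g(\beta)$ be the matrix with rows $g(\beta_1),\dots,g(\beta_K)$.

To *share* a secret $s$ with $K$ rows, a client draws $g$ uniformly among the polynomials of degree at most $D$ with $g(\beta)=s$. It gives $g(\alpha_v)$ to client $v$. Vectors in $\mathbb F^{d+1}$ are padded with zeros and regarded as $K\times\ell$ matrices, where $\ell=\lceil(d+1)/K\rceil$.

### D. Homomorphic encryption

We use an IND-CPA public-key scheme whose ciphertexts form a finite abelian group. Decryption is a homomorphism onto $\mathbb Z_Q$, and a fresh encryption of $a$ is uniform among the ciphertexts that decrypt to $a$. Paillier's scheme [11] has this form with $Q$ an RSA modulus. *Field plaintexts* means $Q=p$, which we assume until Section V-B.

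An $N\times\ell$ ciphertext array *encrypts* a polynomial $P$ of degree at most $2D$ if its $v$th row decrypts to $P(\alpha_v)$ for every $v$. Operations on arrays are entrywise, so multiplying arrays adds the encrypted polynomials.

A *mask* is a polynomial $U$ of degree at most $2D$ with $U(\beta)=0$. The arrays that encrypt masks under client $n$'s key form a group $\mathcal W_n$. All masks have equally many encryptions, so a fresh encryption of a uniform mask is uniform in $\mathcal W_n$.

## IV. SecEA Protocol

We restate [1, Fig. 1] in polynomial notation. The variant with two multipliers, which appears in the running text of [1], is covered in Section VI-A.

**Setup Phase.** Fix the parameters above and a multiplier set $R$. As in [1], we may take $R=\mathbb F$ when $p$ is large enough that $1/p$ is negligible. For a field of any admissible size, we may take $R=\mathbb F\setminus\{0\}$.

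**Round 0 (Private Entity Union).** The clients run PSU and list $\mathcal E$ in a canonical order as $e_1,\dots,e_M$, padding with unowned entities if needed.

**Round 1 (Announcing Keys).** Each client publishes a homomorphic public key and two Diffie–Hellman public keys. The resulting pairwise keys protect the shares of Rounds 2 and 3, which pass through the server under AE.

**Round 2 (Private Embedding Sharing).** For each $m\in[M]$, client $n$ uses a polynomial $f_{n,m}$ to share

$$\mathbf x_{n,m}=\begin{cases}(\mathbf h_{n,e_m},1),&e_m\in\mathcal E_n,\\ \mathbf 0,&\text{otherwise.}\end{cases}$$

**Round 3 (Private Embedding Retrieval).** Client $n$ makes one request for each $e\in\mathcal E_n$. The request's label $j$ consists of $n$ and a serial number. For each $m$, the client uses a scalar polynomial $q_{j,m}$ to share the all-ones column if $e_m=e$, and the zero column otherwise. Define

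$$A_j=\sum_{m\in[M]}q_{j,m}\sum_{u\in[N]}f_{u,m}.\tag{1}$$

Each client $v$ computes $A_j(\alpha_v)$ from its shares, encrypts it under client $n$'s key, and sends it to the server. The server thus holds an array $X_j$ that encrypts $A_j$. It draws $r_j\in R$ and $W_j\in\mathcal W_n$, uniformly and independently, and sends client $n$

$$Y_j=X_j^{\,r_j}\,W_j.\tag{2}$$

**Round 4 (Decryption).** Client $n$ decrypts $Y_j$, interpolates, and evaluates at $\beta$ to get a vector in $\mathbb F^{d+1}$. It outputs the first $d$ coordinates divided by the last.

### A. Illustrative example

Let $N=3$ and $K=T=d=1$. Suppose that clients 1 and 3 own $e$, with embeddings $4$ and $6$. Client 1 reconstructs $r(10,2)$ and outputs $5$.

It would reconstruct the same vector if client 2 shared $(1,0)$, client 3 shared $(0,0)$, and the server used the multiplier $2r$. No legal input produces $(1,0)$, but Rounds 1–3 run equally well on it. Our simulator performs this second execution.

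## V. Theoretical Analysis

### A. Security analysis

**Theorem 1.** *In the model of Section II, with the primitives of Section III and field plaintexts, SecEA is a secure embedding aggregation protocol for every $T<N/2$.*

*Proof.* **Correctness.** Let $j$ be a request for $e=e_m$. At each $\beta_k$, the query polynomials select the $m$th term of (1). Hence

$$A_j(\beta)=\sum_{u\in[N]}\mathbf x_{u,m}=c_e\,(\mathbf h_e,1).\tag{3}$$

The array $Y_j$ encrypts $r_jA_j$ plus a mask. Since $2D<N$, the client recovers $r_jc_e(\mathbf h_e,1)$. It outputs $\mathbf h_e$ unless $r_j=0$ or PSU fails, and both events have negligible probability.

**Privacy against clients.** The PSU simulator supplies the view of Round 0. The later rounds use fresh coins and depend on Round 0 only through its output, and Round 4 has no messages. It therefore suffices to simulate Rounds 1–3 given $\mathcal E$.

The simulator picks a client $n_0\notin\mathcal C$, runs these rounds for all parties, and outputs the view of $\mathcal C$. Members of $\mathcal C$ use their true inputs. Every secret shared by an honest client, in Round 2 or Round 3, is set to zero, except that

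$$\mathbf x'_{n_0,m}=(\mathbf h_{e_m},1)-\sum_{n\in\mathcal C}\mathbf x_{n,m}\qquad\text{for }e_m\in\bigcup_{n\in\mathcal C}\mathcal E_n.$$

Primes refer to this simulated run. If $j$ is a request for $e$ by a client $n\in\mathcal C$, the first equality in (3) gives

$$A'_j(\beta)=(\mathbf h_e,1).\tag{4}$$

Fix all coins identically in the two runs, except the honest clients' sharing polynomials and the pairs $(r_j,W_j)$ for the requests of $\mathcal C$. In each run, these remaining coins are uniform on a finite product set.

For each honest sharing polynomial $g$, with real secret $s$ and dummy secret $s'$, fix a polynomial $\delta$ of degree at most $D$ such that

$$\delta(\beta)=s'-s,\qquad \delta(\alpha_v)=0\quad(v\in\mathcal C).$$

It exists because at most $K+T=D+1$ values are prescribed. Now map the real coins to simulated coins by

$$\boxed{\;g'=g+\delta,\qquad r'_j=c_e\,r_j,\qquad W'_j=W_j\cdot X_j^{\,r_j}\,(X'_j)^{-r'_j}.\;}\tag{5}$$

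*The map is a bijection.* The first formula translates the sharings of $s$ onto those of $s'$. The second permutes $R$. By (3) and (4), $r_jA_j-r'_jA'_j$ is a mask. The third formula therefore multiplies $W_j$ by an element of the group $\mathcal W_n$, and this element depends only on the sharing polynomials and multipliers. So the three formulas can be inverted in order.

*The map preserves the view.* The coalition's inputs and coins, and all keys, are unchanged. Its incoming shares are unchanged because $\delta(\alpha_v)=0$, and so are their AE ciphertexts. Its only other incoming messages are the $Y_j$, and $Y'_j=Y_j$ by (2) and (5).

A bijection carries the uniform distribution to the uniform distribution. The two views are therefore identically distributed.

**Privacy against the server.** The server receives only public keys and ciphertexts, whose number and lengths are public. First replace the pairwise keys by uniform keys, one at a time. Each step is covered by key-agreement security, since a reduction that knows all Diffie–Hellman secrets but the two challenged ones can compute every other pairwise key.

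Next replace the clients' AE and homomorphic plaintexts by zeros, one at a time, using IND-CPA security. The reductions never need to decrypt: they generate all shares themselves, and Round 4 sends nothing. After these polynomially many steps, the view can be sampled from the public parameters alone. ∎

### B. Paillier encryption over the integers

With Paillier plaintexts, a client decrypts an integer and then reduces it modulo $p$. Put $H=2^\kappa p^2$. We say that the server uses *wide masks* if it represents each entry of $U(\alpha_v)$ by an independent uniform integer in $[0,H)$ with that residue modulo $p$.

**Theorem 2.** *Theorem 1 remains true with IND-CPA Paillier encryption in place of field plaintexts, provided that the server uses wide masks and every Paillier modulus satisfies $Q\ge H+p^2$. The client simulation of Rounds 1–3 has statistical error at most*

$$\varepsilon=2^{-\kappa}N\ell\sum_{n\in\mathcal C}|\mathcal E_n|.$$

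*Proof.* Each plaintext of $Y_j$ is $r_ja+w$ with $r_j,a<p$ and $w<H$, so it does not wrap around modulo $Q$. The proofs of correctness and server privacy are unchanged.

Now $W_j$ is uniform among the arrays whose plaintexts lie in $[0,H)$ and reduce modulo $p$ to the values of a mask. Apply (5) again. It adds to each plaintext $w$ of $W_j$ an integer $\Delta=r_ja-r'_ja'$, where $a$ and $a'$ are the corresponding plaintexts of $X_j$ and $X'_j$. These integers satisfy $|\Delta|<p^2$, do not depend on $W_j$, and reduce to the values of the mask $r_jA_j-r'_jA'_j$. Hence $W'_j$ is an admissible array whenever every $w+\Delta$ lies in $[0,H)$.

Given its residue, $w$ is uniform on $H/p$ integers spaced $p$ apart. Adding $\Delta$ pushes at most $p$ of them out of range, which has probability at most $p^2/H=2^{-\kappa}$. So, outside an event of probability at most $\varepsilon$, (5) is a view-preserving injection between two uniform coin spaces of equal size. Every set of views thus has real probability at most its simulated probability plus $\varepsilon$. ∎

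### C. Complexity analysis

The client simulator costs one PSU simulation and one run of Rounds 1–3. Wide masks add no messages or ciphertexts. For $p<2^{64}$ and $\kappa=128$, the size condition holds once $Q\ge2^{257}$, far below the modulus size that Paillier security already requires.

## VI. Discussion

### A. Two multipliers

The text around [1, (18)] scales the embedding and the indicator by separate multipliers $r_j^1$ and $r_j^2$, and ends with a secure division between client and server. A share mixes all $K$ entries of a column, so for this scaling we place the indicator in a column of its own. The client then recovers $(r_j^1c_e\mathbf h_e,\;r_j^2c_e)$.

Both theorems hold for this variant when the division is an ideal call that returns the quotient to the client and nothing to the server. Read $r_j$ in (2) and (5) as a pair in $R^2$ acting column by column. Multiplication by $c_e$ permutes $R^2$, and $r_jA_j-r'_jA'_j$ is still a mask. The call returns $\mathbf h_e$ in both runs, or fails in both if a multiplier is zero.

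The proof in [1] likewise includes no messages from the division. An implementation of that call needs its own guarantee, statistical or computational as desired. With one multiplier the call is unnecessary.

### B. Limitation

Theorem 1 cannot be transferred to integer plaintexts with the masks left as they are.

**Proposition 1.** *Let $N=3$, $T=1$ and $p\ge17$. Suppose that SecEA uses Paillier encryption with $Q>p^2$ and represents mask entries in $[0,p)$. Then there are two inputs that give the simulator for client 1 the same data, but which client 1 can efficiently distinguish with advantage at least $1-4/\sqrt p$.*

*Proof.* Let all embeddings be zero, $\mathcal E_1=\{e_1\}$ and $\mathcal E_2=\{e_1,e_2\}$. Let $\mathcal E_3$ be either $\{e_2\}$ or $\{e_1\}$. The simulator's data agree, while $c=c_{e_1}$ is $2$ or $3$, respectively.

Consider the indicator coordinate of client 1's request. The client knows its own answer $a\in[0,p)$ and decrypts the integer $y=ra+w$, where $0\le w<p$. It also reconstructs $rc\in\mathbb F$. It computes $\rho=rc/2$ in $\mathbb F$ and accepts if $0\le y-\rho a<p$ over the integers.

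If $c=2$, then $\rho=r$ and the client always accepts. If $c=3$, acceptance implies $|r-\rho|\,a<p$, so $a<\sqrt p$ or $|r-\rho|<\sqrt p$.

The value $a$ is the inner product of two independent uniform share vectors in $\mathbb F^M$, with $M\ge2$. It is uniform unless the first vector is zero, so

$$\Pr[a<\sqrt p]\le p^{-2}+\frac{\sqrt p+1}{p}.$$

Also $\rho-r\equiv r/2\pmod p$, so for either choice of $R$,

$$\Pr\big[|r-\rho|<\sqrt p\big]\le\frac{2\sqrt p+1}{p}.$$

The two bounds sum to at most $4/\sqrt p$. ∎

For the prime $p=15485863$ used in [1], the advantage exceeds $0.998$. This concerns the integer reading of the written protocol; we have not examined its implementation. As in [1], our theorems do not address malicious parties or collusion between the server and clients.

## VII. Conclusion

With field plaintexts, the correctness of SecEA follows from the evaluation (3), and its privacy against clients follows from the substitution (5). Privacy against the server is a standard hybrid argument. The same proof covers Paillier encryption with wide masks, whereas masks in $[0,p)$ leak the number of owners.

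## References

[1] S. Li, J. Tang, J. Zhu, K. Zhang, L. Sun, and C. Dong, "Secure embedding aggregation for cross-silo federated representation learning," *IEEE Trans. Inf. Forensics Security*, 2025, doi:10.1109/TIFS.2025.3580228.

[2] J. Tang, J. Zhu, S. Li, and L. Sun, "Secure embedding aggregation for federated representation learning," in *IEEE ISIT*, 2023, pp. 2392–2397; arXiv:2206.09097.

[3] H. Haagh, A. Karbyshev, S. Oechsner, B. Spitters, and P.-Y. Strub, "Computer-aided proofs for multiparty computation with active security," in *IEEE CSF*, 2018; arXiv:1806.07197.

[4] M. Franklin and M. Yung, "Communication complexity of secure computation," in *ACM STOC*, 1992.

[5] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *AISTATS*, 2019.

[6] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, 1979.

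[7] R. Cramer, I. Damgård, and J. B. Nielsen, *Secure Multiparty Computation and Secret Sharing*. Cambridge University Press, 2015.

[8] Y. Lindell, "Fast secure two-party ECDSA signing," in *CRYPTO*, 2017.

[9] N. Makriyannis and U. Peled, "A note on the security of GG18," Fireblocks technical note, 2021.

[10] J. H. Seo, J. H. Cheon, and J. Katz, "Constant-round multi-party private set union using reversed Laurent series," in *PKC*, 2012.

[11] P. Paillier, "Public-key cryptosystems based on composite degree residuosity classes," in *EUROCRYPT*, 1999, pp. 223–238.
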